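# Log-Concavity and Dimension-Free Tail Estimation for the Maximum of a Homogeneous Gaussian Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum of a centered, unit-variance Gaussian field that is homogeneous, meaning that a compact group of symmetries acts transitively on its index set. The index set may be finite, or a continuum on which the field has continuous paths. We prove that the maximum always has a log-concave density. The underlying convexity also yields an unbiased estimator of the probability that the maximum exceeds a level $\gamma\ge1$. It has relative variance at most 15 and uses $\mathcal O(\gamma^4)$ simulations and maximizations of the field. Neither bound depends on the number of variables, the covariance or the smoothness. In contrast, the relative variance of the standard mixture estimators can grow as a power of the number of variables. As an application we treat arbitrary stationary fields on a cubic grid of $d$ points, in any fixed spatial dimension. Their tail probability can be estimated to fixed relative error in time $d\,(\log d)^{\mathcal O(1)}$, uniformly in the level and the covariance. For algorithms that access the covariance by evaluating it, this is optimal up to logarithmic factors.

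**Keywords.** Rare event simulation; Gaussian random fields; Log-concavity; Annealed importance sampling; Poincaré inequality.

## 1 Introduction

Let $X=(X_t)_{t\in T}$ be a centered Gaussian field with unit variances, and let $M=\max_t X_t$. Our subject is the tail distribution

$$\ell(\gamma)\stackrel{\rm def}{=}\mathbb P(M\ge\gamma).$$

When $T$ is finite we write $d$ for its size and $\Sigma$ for the correlation matrix. The standard normal density and tail are $\phi$ and $\overline\Phi$.

The usual estimator of $\ell(\gamma)$ forces one randomly chosen coordinate above $\gamma$ and draws the others from their conditional law (Adler et al., 2008; see also Karp et al., 1989). For fixed nonsingular $\Sigma$, its relative error vanishes as $\gamma\uparrow\infty$. Botev et al. (2015) showed that its sample variance is nevertheless inefficient. They proposed an error bound based on bivariate probabilities, and a second estimator with a set-up cost of $\mathcal O(d^3)$.

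Less is known when $\Sigma$ varies, as it does when a random field is discretized ever more finely. The general bound on the relative variance of the mixture estimator is then of order $d$ (Owen et al., 2019). Adler et al. (2012) obtain a cost polynomial in $\gamma$ for Hölder continuous fields. Li and Liu (2015) obtain a cost independent of $\gamma$ under regular variation assumptions. In both cases the constants and exponents depend on the field, so the precision of a given run is not known in advance.

Our starting point is the decomposition used by Botev et al. (2015) for their second estimator, which splits the event according to the largest coordinate. If no two coordinates coincide, it shows that $M$ has density

$$\phi(x)\sum_{i=1}^d q_i(x),\qquad q_i(x)\stackrel{\rm def}{=}\mathbb P\big(X_j-\Sigma_{ij}X_i\le(1-\Sigma_{ij})x\ \text{ for all } j\big).\tag{1}$$

Each $q_i$ is nondecreasing (Ylvisaker, 1968), and hence so is $\ell/\overline\Phi$. Since $\phi/\overline\Phi\le2u$ on $(-\infty,u]$ when $u\ge1$, every correlation matrix satisfies

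$$\ell(x-s)\le e^{2us}\,\ell(x),\qquad x\le u,\quad u\ge1,\quad s\ge0.\tag{2}$$

The pieces of this decomposition are convex, although their union is not. If the symmetries of $\Sigma$ act transitively, the pieces are also congruent. Any question that respects the symmetry then concerns a single convex set, however large $d$ is.

We call $X$ *homogeneous* if $T$ is a compact metric space, $X$ has continuous paths, and a compact group $G$ acts continuously and transitively on $T$ while preserving the covariance. Finite index sets are included. For homogeneous fields we prove that $M$ has a log-concave density (Section 2). We then prove that a simple unbiased estimator has relative variance at most 15 after $\mathcal O(\gamma^4)$ simulations and maximizations of the field, for every $\gamma\ge1$ (Section 3). Finally, we pass to stationary fields on a box, which need not be homogeneous. For arbitrary covariance, we determine the cost of estimating $\ell(\gamma)$ to fixed relative error, up to logarithmic factors (Section 4).

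Log-concavity is classical for independent coordinates. It is also known for extreme eigenvalues, where one restricts the joint density to ordered configurations (Baslingker and Krishnapur, 2024). We have not found the general statement in the literature.

The estimator itself is assembled from standard parts: annealed importance sampling (Neal, 2001) and the preconditioned Crank–Nicolson move (Cotter et al., 2013). Related schemes are used in structural reliability (Papaioannou et al., 2016). The new element is the guarantee. Dimension-free spectral gaps for this move are known under convexity or regularity conditions on the potential (Hairer et al., 2014; Andrieu et al., 2024). Bounds for multimodal targets involve the weights of the modes (Schweizer, 2012). Our target can have $d$ well-separated modes. We avoid them by working only with invariant observables, in the spirit of Boyd et al. (2005).

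## 2 Shape of the distribution

The first result needs no decay, smoothness or nondegeneracy of the covariance.

**Theorem 1** (Log-Concavity of the Maximum)**.** *If $X$ is homogeneous, then $M$ has a density $\phi(x)q(x)$ in which $q$ is nondecreasing and log-concave.*

We first reduce to finite rank. The covariance operator on $L^2(T)$, with respect to the invariant probability measure, commutes with $G$. Its eigenspaces for nonzero eigenvalues are therefore finite-dimensional and invariant. Partial sums of the Karhunen–Loève expansion over whole eigenspaces are homogeneous once they are normalized to unit variance. They converge to $X$ uniformly, almost surely (Adler and Taylor, 2007, Theorem 3.1.2).

For such a partial sum we may regard $G$ as a compact group of orthogonal matrices and write

$$M=M(Z),\qquad M(z)=\max_{g\in G}\langle gv,z\rangle,\qquad Z\sim\mu\stackrel{\rm def}{=}\mathsf N(0,I_n),$$

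for a unit vector $v$. The function $M$ is 1-Lipschitz. A function $f$ is *invariant* if $f(gz)=f(z)$ for all $g\in G$.

For a continuous index set, the pieces in (1) typically have probability zero. We replace them by soft weights of the kind used by Dieker and Yakir (2014). With $dg$ denoting Haar probability measure, put

$$w_\beta(z)\stackrel{\rm def}{=}\frac{e^{\beta\langle v,z\rangle}}{\int e^{\beta\langle gv,z\rangle}dg},\qquad\beta>0.$$

This function is log-concave, because its denominator is log-convex.

**Lemma 1** (Unfolding)**.** *Let $f\ge0$ be invariant and let $\chi\ge0$ be a bounded measurable function on $\mathbb R$. Then*

$$\int f(z)\,\chi(\langle v,z\rangle)\,w_\beta(z)\,d\mu=\int f\chi_\beta\,d\mu,\qquad \chi_\beta(z)\stackrel{\rm def}{=}\frac{\int\chi(\langle gv,z\rangle)e^{\beta\langle gv,z\rangle}dg}{\int e^{\beta\langle gv,z\rangle}dg}.$$

*Moreover, $\chi_\beta(z)\to\chi(M(z))$ as $\beta\uparrow\infty$ whenever $\chi$ is continuous at $M(z)$.*

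Proof: Substitute $g^{-1}z$ for $z$ on the left and average over $g$. The measure $\mu$, the function $f$ and the denominator of $w_\beta$ are unchanged, which gives the identity. For each $\delta>0$ the open set $\{g:\langle gv,z\rangle>M(z)-\delta\}$ has positive Haar measure. The weights defining $\chi_\beta$ therefore concentrate on these sets as $\beta\uparrow\infty$. $\square$

Proof of Theorem 1: Suppose first that the rank is finite. By Lemma 1 with $f=1$, the measure $w_\beta\mu$ is a probability measure, and under it $\langle v,z\rangle$ converges in law to $M$. The density of $\langle v,z\rangle$ under $w_\beta\mu$ is $\phi(x)q_\beta(x)$, where

$$q_\beta(x)=\mathbb E\,w_\beta(xv+Z^\perp)$$

and $Z^\perp$ is standard normal on $v^\perp$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $q_\beta$ is log-concave. It is nondecreasing because $1/w_\beta(z)=\int e^{\beta\langle gv-v,z\rangle}dg$ and $\langle gv-v,v\rangle\le0$.

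A weak limit of log-concave laws on $\mathbb R$ is either a point mass or has a log-concave density. In the second case the densities converge almost everywhere (Cule and Samworth, 2010, Proposition 2). The law of $M$ is not a point mass, since $\ell(x)\ge\overline\Phi(x)>0$ for all $x$. Hence $q_\beta$ converges almost everywhere to a function that has a nondecreasing log-concave version. The same limiting argument passes from the Karhunen–Loève partial sums to $X$. $\square$

In particular, (2) holds for every homogeneous field. Theorem 1 also shows that a single scale governs the fluctuations of $M$. With $\sigma^2=\mathbb{V}ar(M)$, the density of $M$ is at most $1/\sigma$, and

$$\mathbb P(|M-\mathbb EM|>s\sigma)\le e^{1-s},\qquad s>0$$

(Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). Thus any bound on the variance of a homogeneous maximum is automatically an exponential concentration inequality at the same scale.

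**Example 1** (Homogeneous Fields)**.** Theorem 1 covers every centered stationary Gaussian field on a discrete torus, and every continuous centered isotropic one on a sphere. It covers the ground state energy of the Sherrington–Kirkpatrick model at every system size, since spin flips act transitively. It also covers the value of the assignment problem with independent standard normal entries, where the index set is the symmetric group. $\square$

**Example 2** (Two Orbits)**.** Transitivity cannot be omitted. Take $N$ independent standard normals and, independently, $N^2$ standard normals with pairwise correlation $1/2$. Then $M-\sqrt{2\log N}$ converges in law to $\max(0,\xi/\sqrt2)$, with $\xi$ standard normal. This limit has an atom and is not a point mass, so $M$ is not log-concave for large $N$. $\square$

The simulation results rest on the following companion to Theorem 1.

**Proposition 1** (Poincaré Inequality for Invariant Functions)**.** *In the finite-rank setting, let $\chi:\mathbb R\to[0,1]$ be nondecreasing, log-concave and not identically zero. Let $\pi$ be the probability measure proportional to $\chi(M)\mu$. Then every bounded, locally Lipschitz, invariant $f$ satisfies*

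$$\mathbb{V}ar_\pi(f)\le\int|\nabla f|^2\,d\pi.$$

Proof: The function $\chi(\langle v,z\rangle)w_\beta(z)$ is log-concave. Any probability measure with a log-concave density relative to $\mu$ satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). The functions $f$, $f^2$ and $|\nabla f|^2$ are invariant. By Lemma 1, the asserted inequality therefore holds with $\chi_\beta$ in place of $\chi(M)$.

Monotonicity gives $\chi_\beta\le\chi(M)$. Since $M$ has a density, $\chi_\beta\to\chi(M)$ almost everywhere. Now let $\beta\uparrow\infty$. $\square$

## 3 Annealed importance sampling estimator

Fix $\gamma\ge1$ and an integer $K$, and set $h=1/\gamma$ and $\theta=4\gamma/K$. For a realization $y$ of the field with maximum $M(y)$, define

$$V(y)\stackrel{\rm def}{=}\min\{\gamma,(\gamma-M(y))_+\},\qquad F_j(y)\stackrel{\rm def}{=}\mathbb I\{M(y)\ge0\}\,e^{-j\theta V(y)}.$$

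The algorithm moves one realization through the laws weighted by $F_0,\dots,F_K$. It uses neither the group nor the entries of the covariance.

---

**Algorithm 1** Estimating $\ell(\gamma)$ from $K+1$ independent copies $X^{(0)},\dots,X^{(K)}$ of $X$.

1. Set $Y_0\leftarrow X^{(0)}$ and $W\leftarrow1$. If $M(Y_0)<0$, **return** $\hat\ell=0$.
2. **For** $j=1,\dots,K$:
   - $W\leftarrow W\exp(-\theta V(Y_{j-1}))$.
   - $Y'\leftarrow\sqrt{1-h^2}\,Y_{j-1}+hX^{(j)}$.
   - With probability $\min\{1,F_j(Y')/F_j(Y_{j-1})\}$ set $Y_j\leftarrow Y'$. Otherwise set $Y_j\leftarrow Y_{j-1}$.
3. **Return** $\hat\ell=W\,\mathbb I\{M(Y_K)\ge\gamma\}$, together with $Y_K$.

---

**Theorem 2** (Dimension-Free Efficiency)**.** *Let $X$ be homogeneous and $\gamma\ge1$. For every bounded measurable functional $\psi$,*

$$\mathbb E[\hat\ell\,\psi(Y_K)]=\mathbb E[\psi(X);M\ge\gamma].\tag{3}$$

*In particular, $\hat\ell$ is unbiased. If $p\ge2$ and $K\ge3\cdot10^5p^2\gamma^4$, then*

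$$\mathbb E\,\hat\ell^{\,p}\le\big(4\ell(\gamma)\big)^p.$$

With $p=2$, the mean of $N$ replications has relative error at most $\sqrt{15/N}$. This is known before the simulation starts, so no sample variance is needed to quantify the precision. Taking a median of means gives relative error $\varepsilon$ with probability $1-\delta$ from $\mathcal O(\gamma^4\varepsilon^{-2}\log(1/\delta))$ simulations and maximizations.

For finite $T$, the union bound gives $\gamma^2\le2\log(d/\ell)$, so $K$ is at most of order $\log^2(d/\ell)$. In the $N\times N$ assignment problem, for example, $d=N!$ and one replication costs $\mathcal O(\gamma^4N^3)$ operations.

The next two subsections prove the theorem. Until the end of the proof we assume finite rank, and view the chain as moving in $\mathbb R^n$. Put

$$c(\lambda)=\int\mathbb I\{M\ge0\}e^{-\lambda V}d\mu,\qquad c_j=c(j\theta),\qquad\pi_j=F_j\mu/c_j.$$

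Proposition 1 applies to the weight defining $c(\lambda)$ for every $\lambda\ge0$, with $\chi(x)=\mathbb I\{x\ge0\}e^{-\lambda(\gamma-x)_+}$. Let $P_j$ be the transition kernel of step $j$. It is reversible with respect to $\pi_j$ and commutes with $G$.

### 3.1 Spectral Gap on Invariant Functions

The chain need not mix on the whole space. For independent coordinates and large $\gamma$, it rarely changes the location of the exceedance. Invariant functions do not see this obstruction.

**Proposition 2** (Contraction)**.** *Let $\kappa=1/(720\gamma^2)$. For every $j$ and every invariant $f\in L^2(\pi_j)$,*

$$\mathrm{sd}_{\pi_j}(P_jf)\le(1-\kappa)\,\mathrm{sd}_{\pi_j}(f),$$

*where $\mathrm{sd}$ denotes standard deviation.*

Proof: Drop the index $j$ and put $\lambda=j\theta\le4\gamma$. Let $\varphi(z,\cdot)$ be the density of the proposal $y=\sqrt{1-h^2}\,z+h\xi$, where $\xi\sim\mu$. Define

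$$r(z,y)=\varphi(z,y)\,\mathbb I\{M(y)\ge0\}\,e^{-\lambda(V(y)-V(z))_+},\qquad s(z)=\int r(z,y)\,dy.$$

When $M(z)\ge0$, these are the density of accepted moves and the acceptance probability.

We first bound $s$ from below. Let $M(z)\ge0$, let $u\in Gv$ attain the maximum at $z$, and put $m=\min\{M(z),\gamma\}$. Since $h^2m\le h$,

$$M(y)\ge(1-h^2)m+h\langle u,\xi\rangle\ge m+h(\langle u,\xi\rangle-1).$$

A proposal with $M(y)\ge m$ is always accepted. Therefore $s(z)\ge s_0\stackrel{\rm def}{=}\overline\Phi(1)>0.158$.

Next let $f$ be bounded and invariant, and define

$$\tilde f(z)=\frac1{s(z)}\int f(y)r(z,y)\,dy,\qquad D(z)=\int(f(y)-f(z))^2r(z,y)\,dy.$$

The function $\tilde f$ is bounded, invariant and locally Lipschitz. Also $\int D\,d\pi=2\langle f,(I-P)f\rangle_\pi$. For a unit vector $e$, the derivative of $\log r(z,y)$ in the $z$-direction $e$ equals, almost everywhere,

$$h^{-1}\sqrt{1-h^2}\,\langle e,\xi\rangle+\vartheta,\qquad|\vartheta|\le\lambda.$$

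Because $r\le\varphi$, its $L^2$ norm under the law $r(z,\cdot)/s(z)$ is at most $\gamma/\sqrt{s_0}+\lambda$. The derivative $\partial_e\tilde f(z)$ is the covariance of this quantity with $f(y)$ under the same law. By Cauchy–Schwarz, almost everywhere on $\{M\ge0\}$,

$$|f-\tilde f|\le\sqrt{D/s_0},\qquad|\nabla\tilde f|\le\big(\gamma/\sqrt{s_0}+4\gamma\big)\sqrt{D/s_0}.$$

Applying Proposition 1 to $\tilde f$ and using the triangle inequality, we obtain

$$\mathbb{V}ar_\pi(f)\le\frac2{s_0}\Big(1+\frac\gamma{\sqrt{s_0}}+4\gamma\Big)^2\langle f,(I-P)f\rangle_\pi\le720\gamma^2\,\langle f,(I-P)f\rangle_\pi.$$

By density, this extends to all invariant $f\in L^2(\pi)$.

It remains to exclude negative spectrum (compare Rudolf and Ullrich, 2013). The proposal kernel $Q$ is an Ornstein–Uhlenbeck operator, so it is positive semidefinite on $L^2(\mu)$. Since $\min\{F(z),F(y)\}=\int_0^1\mathbb I\{F(z)>a\}\mathbb I\{F(y)>a\}\,da$, the accepted moves contribute

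$$c_j^{-1}\int_0^1\big\langle f\mathbb I\{F>a\},\,Q(f\mathbb I\{F>a\})\big\rangle_\mu\,da\ge0$$

to $\langle f,Pf\rangle_\pi$. Rejections also contribute a nonnegative amount. Hence the spectrum of $P$ on invariant functions of mean zero lies in $[0,1-\kappa]$. $\square$

### 3.2 Moments of the Estimator

Proof of Theorem 2: Let $W_j$ be the weight after step $j$, set to zero if the algorithm stops in Step 1. Since $P_j$ preserves the law of $X$ weighted by $F_j$, induction gives

$$\mathbb E[W_j\psi(Y_j)]=\mathbb E[F_j(X)\psi(X)].$$

This argument does not use finite rank. As $F_K=1$ on $\{M\ge\gamma\}$, it proves (3).

For the moments we use a perturbation argument of the type in Lezaud (1998). Let $H_j=d\pi_j/d\pi_{j-1}=e^{-\theta V}c_{j-1}/c_j$. Induction and reversibility give

$$\mathbb E[W_j^p\,\psi(Y_j)]=c_0\Big(\frac{c_j}{c_0}\Big)^p\int\psi\,u_j\,d\pi_j,\qquad u_0=1,\quad u_j=P_j(H_j^{p-1}u_{j-1}).\tag{4}$$

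Each $u_j$ is invariant. Let $a_j$ and $b_j$ be its mean and standard deviation under $\pi_j$.

Put $\omega=p\theta$. The assumption on $K$ gives $\omega\gamma\le\kappa/2$. Since $0\le V\le\gamma$, we have $H_j\le e^{\theta\gamma}$. Both $H_j^p$ and $H_j^{p-1}$ are Lipschitz with constant at most $\omega e^{\omega\gamma}\le2\omega$. By Proposition 1, their standard deviations under $\pi_{j-1}$ and $\pi_j$ are at most $2\omega$.

Proposition 1 applied to $V$ also gives $0\le(\log c)''\le1$. Consequently, with $\lambda=(j-1)\theta$,

$$\log\int H_j^p\,d\pi_{j-1}=\log\frac{c(\lambda+\omega)}{c(\lambda)}-p\log\frac{c(\lambda+\theta)}{c(\lambda)}\le\frac{\omega^2}2.$$

Now $a_j=\int H_j^pu_{j-1}\,d\pi_{j-1}$. Splitting $u_{j-1}$ into its mean and its centered part yields

$$a_j\le(1+\omega^2)a_{j-1}+2\omega b_{j-1}.$$

The same splitting, combined with Proposition 2, yields

$$b_j\le(1-\kappa)\big(2\omega a_{j-1}+e^{\omega\gamma}b_{j-1}\big)\le2\omega a_{j-1}+(1-\kappa/3)b_{j-1}.$$

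Here we used $\int H_j^{2p-2}(u_{j-1}-a_{j-1})^2d\pi_j\le e^{2\omega\gamma}b_{j-1}^2$.

It follows that $a_j+(6\omega/\kappa)b_j$ increases by a factor of at most $1+13\omega^2/\kappa$ at each step. It starts at one, so

$$a_K\le\exp(13K\omega^2/\kappa)=\exp(149760\,p^2\gamma^4/K)\le2.$$

Finally, $c_0=\ell(0)\ge1/2$, and (2) gives

$$c_K\le\mathbb E\,e^{-4\gamma(\gamma-M)_+}=\int_0^\infty4\gamma e^{-4\gamma s}\ell(\gamma-s)\,ds\le2\ell(\gamma).$$

By (4), $\mathbb E\hat\ell^{\,p}\le\mathbb EW_K^p\le2^{p-1}(2\ell)^p\cdot2=(4\ell)^p$.

For infinite rank, run the algorithm on $X$ and on its normalized partial sums, using the same uniform variables for the acceptance steps. There are finitely many acceptance patterns. Under any fixed pattern, each state and each proposal is a linear combination of the $X^{(j)}$ that has the law of $X$. By Theorem 1, almost surely no maximum equals $0$ or $\gamma$. Almost surely no uniform variable equals its acceptance probability either. Hence the estimators converge almost surely, as do the tail probabilities, and Fatou's lemma completes the proof. $\square$

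### 3.3 Comparison with Mixture Estimators

Call a proposal distribution a *one-point mixture* if it draws an index $t$ and a value of $X_t$ from an arbitrary joint law, and then draws the remaining coordinates from their conditional law. This class contains the estimator of Adler et al. (2008), its undershooting versions, and exponential twisting at a random index. No choice within the class gives a result like Theorem 2.

**Proposition 3** (Inefficiency of One-Point Mixtures)**.** *Let $T=\{-1,1\}^n$, $X_t=\langle t,Z\rangle/\sqrt n$ and $\gamma=\sqrt n$. This field is homogeneous, with $d=2^n$. There is $c>0$ such that, for large $n$, every unbiased likelihood ratio estimator based on a one-point mixture has relative variance at least $d^c$.*

Proof: The event of interest is $\sum_i|Z_i|\ge n$. Let $\nu$ be the law on $[0,\infty)$ with density proportional to $e^{\lambda x}\phi(x)$, where $\lambda>0$ is chosen to give mean one.

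Let $\mathcal F$ be the family of laws of $|a+\xi|$, where $a\in\mathbb R$ and $\xi$ is standard normal. Their densities are proportional to $\cosh(ax)\phi(x)$, so $\nu\notin\mathcal F$. The family is weakly closed. Hence its bounded-Lipschitz distance from $\nu$ is some $2\delta>0$. Let $E$ be the event that the empirical law of the $|Z_i|$ is within $\delta$ of $\nu$.

Under a one-point mixture $\mathbb Q$ we have $|Z_i|=|a+\xi_i|$, for independent standard normals $\xi_i$ and some random $a$. The map $x\mapsto|a+x|$ is 1-Lipschitz. Thus $E$ forces the empirical law of the $\xi_i$ to be at distance at least $\delta$ from the standard normal law. Sanov's theorem gives $\mathbb Q(E)\le e^{-c_1n}$, uniformly in $\mathbb Q$.

Cramér's theorem gives $\ell=e^{-nI+o(n)}$, where $I$ is the rate at one. Changing the law of each $|Z_i|$ to $\nu$ and using Sanov's theorem again gives

$$\mathbb P(E^c,\,M\ge\gamma)\le e^{-nI}\,\nu^{\otimes n}(E^c)\le e^{-n(I+c_2)}.$$

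So $\mathbb P(E,M\ge\gamma)\ge\ell/2$ for large $n$. If $L$ is the estimator, then

$$\ell/2\le\mathbb E_{\mathbb Q}[L;E]\le\big(\mathbb E_{\mathbb Q}L^2\big)^{1/2}e^{-c_1n/2},$$

and the claim follows. $\square$

On this example, Algorithm 1 achieves bounded relative variance with $\mathcal O(\log^2d)$ simulations.

## 4 Stationary fields on a box

Let $X$ now be any centered, unit-variance stationary Gaussian field on $\mathbb Z^k$, with correlation function $\rho$. Take $T=\Lambda=\{0,\dots,m-1\}^k$ with $m\ge2$, so that $d=m^k$. Following Adler et al. (2012), we charge one unit for an arithmetic operation, for generating a uniform or normal variable, and for evaluating $\rho$, $\overline\Phi$ or an elementary function.

**Theorem 3** (Near-Linear Time Is Sufficient and Necessary)**.** *Fix $k\ge1$.*

*(a) There is an algorithm that, for every $\rho$, every $\gamma\in\mathbb R$ and all $\varepsilon,\delta\in(0,1/2)$, estimates $\ell(\gamma)$ within relative error $\varepsilon$ with probability at least $1-\delta$. Its cost is at most*

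$$C_k\,d\,(\varepsilon^{-1}\log d)^{C_k}\log(1/\delta),$$

*where $C_k$ depends only on $k$.*

*(b) Any algorithm that accesses $\rho$ by evaluation, and attains relative error $2^{-k-5}$ with probability $3/4$ for all $\rho$ and $\gamma$, needs at least $c_kd/\log d$ evaluations in the worst case, where $c_k>0$.*

We will lower the level, embed a slightly perturbed field in a torus, and apply Theorem 2. The two lemmas below hold for arbitrary $d\times d$ correlation matrices $\Sigma$, and we write $\ell_\Sigma$ for the corresponding tail. We assume that $\varepsilon$ is below a small absolute constant, and put

$$B=3\log(d/\varepsilon),\qquad\gamma_0=B^2/\varepsilon,\qquad\Delta=\varepsilon^2/(4\gamma_0^4).$$

The implied constants in the lemmas are absolute.

### 4.1 Changing the Covariance and the Level

The first lemma is a relative-error comparison of the kind studied by Chernozhukov et al. (2015).

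**Lemma 2** (Perturbing the Covariance)**.** *If $\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\le\Delta$ and $\gamma\le\gamma_0$, then $\ell_{\Sigma'}(\gamma)=(1+\mathcal O(\varepsilon))\ell_\Sigma(\gamma)$.*

Proof: Let $X$ and $X'$ have covariances $\Sigma$ and $\Sigma'$, and let $\xi_0,\dots,\xi_d$ be independent standard normals. The vectors $(X'_i+\sqrt\Delta\,\xi_0)_i$ and $(X_i+\sqrt\Delta\,\xi_i)_i$ have equal variances, and the first has larger covariances. By Slepian's inequality, the first has the stochastically smaller maximum.

With $s=\varepsilon/\gamma_0=2\gamma_0\sqrt\Delta$, this gives

$$\ell_{\Sigma'}(\gamma)\le\ell_\Sigma(\gamma-2s)+(d+1)\overline\Phi(2\gamma_0).$$

The first term is at most $e^{4\varepsilon}\ell_\Sigma(\gamma)$, by (2). The second is at most $(d+1)e^{-3\gamma_0^2/2}\,\overline\Phi(\gamma_0)\le\varepsilon\ell_\Sigma(\gamma)$. Now exchange $\Sigma$ and $\Sigma'$. $\square$

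The second lemma shows that levels above $\gamma_0$ are never needed.

**Lemma 3** (Lowering the Level)**.** *Let $\gamma\ge\gamma_0$ and $\Sigma'_{ij}=\exp\{-(\gamma/\gamma_0)^2(1-\Sigma_{ij})\}$. Then $\Sigma'$ is a correlation matrix, and*

$$\frac{\ell_\Sigma(\gamma)}{\overline\Phi(\gamma)}=(1+\mathcal O(\varepsilon))\,\frac{\ell_{\Sigma'}(\gamma_0)}{\overline\Phi(\gamma_0)}.$$

Proof: The first claim follows from the exponential series and Schur's product theorem.

Put $u_{ij}=\gamma^2(1-\Sigma_{ij})$ and $U=400B$. Choose any sets $N_i$ with

$$\{j:u_{ij}\le U/2\}\subseteq N_i\subseteq\{j:u_{ij}\le U\}.\tag{5}$$

Define

$$Y^i_j=\gamma(X_j-\Sigma_{ij}X_i)-u_{ij},\qquad\Psi(y)=\frac{\max_je^{y_j}}{\sum_je^{y_j}}\in[1/d,1].$$

We first prove a nonasymptotic form of the Dieker–Yakir representation:

$$\frac{\ell_\Sigma(\gamma)}{\overline\Phi(\gamma)}=(1+\mathcal O(\varepsilon))\sum_i\mathbb E\,\Psi\big((Y^i_j)_{j\in N_i}\big).\tag{6}$$

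Insert the weights $e^{\gamma X_i}/\sum_je^{\gamma X_j}$, which sum to one, and write $X_i=\gamma+x/\gamma$ in the $i$-th term. The vector $Y^i$ is independent of $X_i$, and $\gamma(X_j-X_i)=Y^i_j(x)\stackrel{\rm def}{=}Y^i_j-u_{ij}x/\gamma^2$. Therefore

$$\ell_\Sigma(\gamma)=\frac{\phi(\gamma)}\gamma\sum_i\mathbb E\int e^{-x-x^2/(2\gamma^2)}\,\frac{\mathbb I\{x+\max_jY^i_j(x)\ge0\}}{\sum_je^{Y^i_j(x)}}\,dx.$$

The integrand is at most $\min\{1,e^{-x}\}$, because $Y^i_i(x)=0$. On $\{M\ge\gamma\}$ the $i$-th weight is at most $e^x$. Hence the range $x<-B$ contributes at most $de^{-B}\ell_\Sigma(\gamma)\le\varepsilon\ell_\Sigma(\gamma)$ in total. The range $x>B$ contributes at most $e^{-B}\le\varepsilon/d$ to each integral.

Let $\mathcal G_i$ be the event that $Y^i_j\le B$ for all $j$, and $Y^i_j\le-3u_{ij}/4$ for all $j\notin N_i$. The variable $Y^i_j$ has mean $-u_{ij}$ and variance at most $2u_{ij}$. Thus $\mathbb Ee^{Y^i_j}\le1$ and $\mathbb P(Y^i_j>-3u_{ij}/4)\le e^{-u_{ij}/64}$. It follows that $\mathbb P(\mathcal G_i^c)\le2de^{-B}$, so $\mathcal G_i^c$ contributes $\mathcal O(\varepsilon/d)$ to the expected integral over $[-B,B]$.

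On $\mathcal G_i$, for $|x|\le B$, every $j\notin N_i$ has $Y^i_j(x)\le-50B$. These indices do not affect the maximum, and they change the denominator by a factor $1+\mathcal O(\varepsilon)$. For $j\in N_i$ we have $|Y^i_j(x)-Y^i_j|\le\varepsilon$. Also $x^2/\gamma^2\le\varepsilon$, and $y^*=\max_{j\in N_i}Y^i_j$ lies in $[0,B]$. The integral over $[-B,B]$ therefore equals

$$(1+\mathcal O(\varepsilon))\,\frac{e^{y^*}}{\sum_{j\in N_i}e^{Y^i_j}}.$$

Since $\Psi\ge1/d$, additive errors $\mathcal O(\varepsilon/d)$ are relative errors $\mathcal O(\varepsilon)$. Together with $\phi(\gamma)/\gamma=(1+\mathcal O(\varepsilon))\overline\Phi(\gamma)$, this proves (6).

For the pair $(\Sigma',\gamma_0)$, the analogue of $u_{ij}$ is $u'_{ij}=\gamma_0^2(1-e^{-u_{ij}/\gamma_0^2})$. It is increasing in $u_{ij}$ and satisfies $u_{ij}-u_{ij}^2/(2\gamma_0^2)\le u'_{ij}\le u_{ij}$. Hence $N_i=\{j:u_{ij}\le U\}$ satisfies (5) for both pairs.

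For $j,l\in N_i$ we have $u_{jl}\le4U$ and

$$\mathbb{C}ov(Y^i_j,Y^i_l)=u_{ij}+u_{il}-u_{jl}-u_{ij}u_{il}/\gamma^2.$$

So the means and covariances of the two Gaussian vectors appearing in (6) differ entrywise by $\mathcal O(U^2/\gamma_0^2)=\mathcal O(\varepsilon^2/B^2)$.

Put $\beta=B/\varepsilon$ and $\Psi_\beta(y)=(\sum_je^{\beta y_j})^{1/\beta}/\sum_je^{y_j}$. Then $\Psi\le\Psi_\beta\le e^\varepsilon\Psi$, and differentiation gives

$$\sum_j|\partial_j\Psi_\beta|\le2\Psi_\beta,\qquad\sum_{j,l}|\partial_j\partial_l\Psi_\beta|\le(2\beta+6)\Psi_\beta.$$

Interpolate linearly between the two means and between the two covariance matrices. By Gaussian integration by parts, the derivative of $\log\mathbb E\Psi_\beta$ along this path is $\mathcal O(\beta\varepsilon^2/B^2)=\mathcal O(\varepsilon)$. The two sums in (6) thus agree within a factor $1+\mathcal O(\varepsilon)$. $\square$

### 4.2 Computation in Near-Linear Time

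Proof of Theorem 3(a): The transformation in Lemma 3 preserves stationarity on $\mathbb Z^k$, so we may assume $\gamma\le\gamma_0$.

We use a tapered circulant embedding (compare Wood and Chan, 1994). Put $R=\lceil km/\Delta\rceil$ and

$$\rho^*(t)=\rho(t)\prod_{i=1}^k(1-|t_i|/R)_+.$$

This is a finitely supported correlation function. It differs from $\rho$ by at most $\Delta$ on all differences of points of $\Lambda$. By Lemma 2, it suffices to estimate the tail $\ell^*$ of the maximum over $\Lambda$ under $\rho^*$.

Let $S$ be a power of two with $2R\le S<4R$, and periodize $\rho^*$ modulo $S$. The discrete Fourier coefficients of the result are values of the spectral density of $\rho^*$, so they are nonnegative. We obtain a homogeneous field on $\mathbb Z_S^k$ whose restriction to $\Lambda$ has correlation $\rho^*$. With $J=S^k/d\le(8k/\Delta)^k$, the fast Fourier transform generates one copy in $\mathcal O(Jd\log(Jd))$ operations.

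If $\gamma<1$, then $\ell^*\ge\overline\Phi(1)$ and crude Monte Carlo suffices. Otherwise, run Algorithm 1 on the torus, and use (3) with $\psi$ the indicator of an exceedance in $\Lambda$. This gives an unbiased estimator of $\ell^*$.

A uniformly random translate of $\Lambda$ contains any given point with probability $1/J$. Hence the tail probability on the torus is at most $J\ell^*$. By Theorem 2, the estimator has second moment at most $16J^2(\ell^*)^2$.

A median of means therefore needs $\mathcal O(J^2\varepsilon^{-2}\log(1/\delta))$ replications, each using $\mathcal O(\gamma_0^4)$ copies of the field. Both $J$ and $\gamma_0$ are polynomial in $\varepsilon^{-1}\log d$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

Proof of Theorem 3(b): Choose $\gamma$ so that $\alpha\stackrel{\rm def}{=}d\,\overline\Phi(\gamma)=2^{-k-4}$, and put $L=\lceil\gamma^2\rceil$, which is of order $\log d$. For white noise, the Bonferroni inequality gives $\ell\ge\alpha(1-2^{-k-5})$.

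For $b\in\{1,\dots,\lfloor m/2\rfloor\}^k$, define $\rho_b(lb)=(1-|l|/L)_+$ for $l\in\mathbb Z$, and $\rho_b=0$ elsewhere. This is a correlation function, and under it

$$\mathbb P(X_{t-b}\ge\gamma\mid X_t\ge\gamma)\ge\overline\Phi(\gamma/\sqrt L)>1/7.$$

If there is an exceedance in $\Lambda$, then there is one at a point $t$ such that $t-b$ is outside $\Lambda$ or is not an exceedance. At least $2^{-k}d$ points $t\in\Lambda$ have $t-b\in\Lambda$. The union bound therefore gives $\ell\le\alpha(1-2^{-k}/7)$ under $\rho_b$. Consequently, no number is within relative error $2^{-k-5}$ of both tail probabilities.

An evaluation at a given lag distinguishes $\rho_b$ from white noise for at most $L$ values of $b$. Suppose that the algorithm makes at most $N$ evaluations. Run it with the same random choices on white noise and on $\rho_b$, where $b$ is uniform. The outputs differ with probability at most $NL/\lfloor m/2\rfloor^k$. Both are correct with probability at least $1/2$, and in that case they must differ. Hence $N\ge\lfloor m/2\rfloor^k/(2L)$. $\square$

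## 5 Concluding remarks

For a homogeneous Gaussian field, the event $\{M\ge\gamma\}$ behaves like a convex set as far as invariant observables are concerned. This gives a log-concave law for the maximum and an unbiased estimator with a universal precision bound. Through an embedding in a torus, it also gives a near-linear algorithm for every stationary field on a box of fixed spatial dimension.

These are worst-case guarantees. The constants are large, and we have run no numerical experiments. Theorem 2 counts maximizations of the field, which can themselves be expensive, as they are for spin glasses. The relative error is bounded but is not shown to vanish, so for a fixed small $d$ and large $\gamma$ the mixture estimator remains preferable.

Two questions are left open. The first is the smallest power of $\gamma$ that can replace $\gamma^4$ in Theorem 2. The second is whether the maximum of every continuous stationary Gaussian process on an interval is log-concave. The terms of (1) are then still log-concave, but they are no longer equal.
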